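# Technical Note—The Limits of Gross Substitutability with Decisions Truncated by Dependent Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when orders truncated by random capacities are gross substitutes in the prices of delivered units. The results of Chen and Gao (2019) give this property for two positively dependent capacities. We treat every dimension $n\ge3$, assuming bounded capacities, linear fees, and a smooth convex supermodular cost with positive curvature in each variable. An analytic cost has the property for all positively dependent capacities if and only if it splits into blocks of at most two variables. For capacities determined by shared resources, a class that includes independent and affiliated capacities, an explicit inequality among second derivatives is necessary and sufficient. Fully coupled costs can satisfy it in every dimension. For symmetric quadratic costs, the largest admissible substitution parameter is $1$ under independence, $1/(n-2)$ under affiliation, and $0$ under positive dependence. A newsvendor with three suppliers has the property for all independent capacities exactly when the demand density is log-convex.

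**Keywords:** stochastic optimization • dependent supply capacities • gross substitutes • four functions theorem • inventory management

## 1. Introduction

A buyer who orders from $n$ suppliers before learning their capacities faces the problem

$$g(c)=\min_{u\ge a}\; r^\top u+E\big[f(u\wedge\Xi)+c^\top(u\wedge\Xi)\big].\tag{1}$$

Here $\Xi$ is the vector of capacities, $r\ge0$ is the fee per unit ordered, $c$ is the price per unit delivered, and $f$ is convex and supermodular. Chen et al. (2018) transform such problems into convex ones when $r=0$ and the capacities are independent. Chen and Gao (2019) allow a two-part fee and positive dependence, and Feng et al. (2019) obtain a related transformation.

The transformation of Chen and Gao works in every dimension, but their comparative statics under dependence are confined to $n=2$. With the parameter $x=(-c_1,c_2)$, their Theorems 3(iib) and 4(ii) say that $g$ is supermodular and that a higher price at one supplier increases the order from the other. They remark that their result does not carry over to $n\ge3$. Some restriction on $f$ is certainly needed there, because supermodularity does not imply gross substitutability even with reliable supply. This leaves the question of which costs do admit an extension.

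For reliable supply the answer is given by M♮-convexity and S-convexity (Murota 2003; Chen and Li 2021, 2024). Unreliable suppliers of a single product are studied by Dada et al. (2007), and conditions for orders to be monotone in the inventory level appear in Chen et al. (2013) and Chen and Li (2024). We know of no earlier characterization of the costs for which (1) has substitute orders under dependent capacities.

This note gives two such characterizations, for every $n\ge3$ and under the standing assumptions below. Theorem 1 shows that, under the positive dependence of Chen and Gao, their result cannot be extended to any analytic cost that does not split into blocks of size at most two. In particular, M♮-convexity does not help. Theorem 2 shows that an extension to all dimensions does exist for capacities determined by shared resources, and identifies exactly the costs it covers. The negative parts rest on explicit distributions with finite support. We then derive sharp thresholds for quadratic and newsvendor costs.

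Throughout, $\Omega\subseteq\mathbb R^n$ is a product of open intervals, and $f\in C^2(\Omega)$ is convex with $f_{ij}\ge0$ and $f_{kk}>0$. Subscripts on $f$ denote partial derivatives. The vector $\Xi$ takes values in a compact box $[a,b]\subset\Omega$, and $c$ ranges over $\mathbb R^n$.¹ Orders are real. They are restricted to $u\le\bar\xi$, where $\bar\xi_k=\operatorname{ess\,sup}\Xi_k$, which does not change $g$. The operations $\wedge$ and $\vee$ act by component, $e_j$ is the $j$th unit vector, and $E[Z;A]=E[Z1_A]$. Monotonicity is meant weakly.

## 2. Characterization of Substitutability

We first fix the property under study.

**Definition 1.** The cost $f$ *preserves substitutability* on a class of distributions if $g$ is supermodular for every instance of (1) with $\Xi$ in that class.

As in the deterministic theory (Milgrom and Strulovici 2009), this is a statement about optimal orders.

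**Lemma 1.** *The optimal order $u(c)$ is unique for almost every $c$. The function $g$ is supermodular if and only if $u_i(c+te_j)\ge u_i(c)$ whenever $i\ne j$, $t>0$, and both optimal orders are unique.*

All proofs are in the appendix. Both characterizations are expressed through one quantity. For $w\in\Omega$, let

$$S_{ik}(w)=\{x\in\Omega:\ x\le w,\ x_i=w_i,\ x_k=w_k\}.$$

These are the deliveries against the order $w$ in which suppliers $i$ and $k$ deliver in full. For distinct $i,j,k$, define

$$R_{ijk}(w)=\sup\left\{\frac{f_{ik}(x)\,f_{jk}(y)}{f_{kk}(x\wedge y)}:\ x\in S_{ik}(w),\ y\in S_{jk}(w)\right\}\in[0,\infty].$$

This measures an indirect effect. Ordering less from $j$ leads the buyer to order more from $k$, which in turn displaces $i$. The direct effect $f_{ij}$ works in the opposite direction.

### Positively Dependent Capacities

**Definition 2** (Chen and Gao 2019). The vector $\Xi$ is *positively dependent* if, for each $k$, the conditional law of the other components given $\Xi_k=t$ is stochastically increasing in $t$.

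**Theorem 1.** *Let $n\ge3$.*

(i) *The cost $f$ preserves substitutability on positively dependent capacities if and only if $R_{ijk}\equiv0$ for all distinct $i,j,k$. If this condition fails, there is a counterexample with $r=0$ in which each capacity takes at most two values and the support is a product set.*

(ii) *If $f$ is real analytic, the condition holds if and only if $f(v)=\sum_Bf^B(v_B)$, where $B$ runs over a partition of $\{1,\dots,n\}$ into sets of size at most two.*

Thus no strength of direct substitution can compensate for an indirect effect, however weak. The reason is that positive dependence allows $i$ and $j$ to be negatively correlated *given* that $k$ delivers in full.

For a small example, take $f(v)=\frac12(v_1+v_2+v_3)^2$ and $\Xi=(X_1,X_2,X_1+X_2)$, where $X_1,X_2$ are independent Bernoulli variables with mean $p\in(0,1)$. On $(0,1)^3$, the objective is a strictly convex quadratic whose Hessian $M$ satisfies

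$$M_{12}M_{33}=p^2(2p-p^2)<p^2=M_{13}M_{23}.$$

Whenever the optimum lies in this cube, raising $c_1$ therefore lowers $u_2$.

### Capacities Determined by Shared Resources

A random vector is *affiliated* if it has a density $q$, with respect to a product of $\sigma$-finite measures on $\mathbb R$, such that $q(\omega)q(\omega')\le q(\omega\vee\omega')q(\omega\wedge\omega')$ for all $\omega,\omega'$.

**Definition 3.** The vector $\Xi$ is a vector of *shared-resource capacities* if

$$\Xi_k=\min_{1\le\tau\le T}\psi_{k\tau}(X_\tau),\qquad k=1,\dots,n,$$

for an affiliated vector $(X_1,\dots,X_T)$ and increasing functions $\psi_{k\tau}:\mathbb R\to[a_k,b_k]$.

One may think of $X_\tau$ as the state of an upstream plant or a port, with each supplier limited by its tightest resource. The class contains all bounded independent and affiliated capacities. It also contains bounded common-shock models in the style of Marshall and Olkin (1967).

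**Theorem 2.** *Let $n\ge3$. The cost $f$ preserves substitutability on shared-resource capacities if and only if*

$$f_{ij}(w)\ \ge\ \sum_{k\ne i,j}R_{ijk}(w)\qquad\text{for all }w\in\Omega\text{ and }i\ne j.\tag{2}$$

*If (2) fails, there is a counterexample with $r=0$ and $2(n-2)$ independent binary resources. For $n=3$, condition (2) is also necessary and sufficient for preservation on independent capacities.*

Each supremum in (2) is taken separately. The point of the counterexample is that a single distribution, with rarely working resources, approaches all $n-2$ of them at once.

Condition (2) admits fully coupled costs in every dimension. For instance, it holds for $f(v)=\phi(\sum_kv_k)+\sum_k\phi_k(v_k)$ if $0<\lambda\le\phi''\le\Lambda$ and $\phi_k''\ge(n-2)\Lambda^2/\lambda-\lambda$. In that case $R_{ijk}\le\lambda/(n-2)$.

### Affiliated Capacities and Quadratic Costs

Affiliated capacities alone already force the pointwise version of (2).

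**Theorem 3.** *Let $n\ge3$. If $f$ preserves substitutability on affiliated capacities, then at every point its Hessian $H$ satisfies*

$$H_{ij}\ \ge\ \sum_{k\ne i,j}\frac{H_{ik}H_{jk}}{H_{kk}}\qquad\text{for all }i\ne j.\tag{3}$$

*For quadratic $f$, condition (3) is necessary and sufficient, both on affiliated and on shared-resource capacities.*

**Corollary 1.** *Let $n\ge3$, $\gamma\in[0,1]$, and $f(v)=\frac{1-\gamma}2\sum_kv_k^2+\frac\gamma2(\sum_kv_k)^2$. Then $f$ preserves substitutability exactly in the following ranges.*

| Capacities | Range |
|---|---|
| Independent | $0\le\gamma\le1$ |
| Affiliated, or shared-resource | $0\le\gamma\le1/(n-2)$ |
| Positively dependent | $\gamma=0$ |

For nonquadratic costs and $n\ge4$, we do not characterize preservation on the affiliated class itself: (2) is sufficient and (3) is necessary. Also, our positive results concern prices, and not the capacity shifts that Chen and Gao treat as well when $n=2$.

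## 3. An Application: Multisourcing with Random Supply Capacities

Suppose that all suppliers deliver the same product, which serves a demand $D$ independent of $\Xi$. Then

$$f(v)=\phi\Big(\sum_kv_k\Big),\qquad\phi(s)=\kappa E(s-D)^++\pi E(D-s)^+,\tag{4}$$

where $\kappa$ is the holding cost, $\pi$ is the shortage cost, and $\kappa+\pi>0$. This is the substitution model of Chen and Gao (2019, Section 3) with demand only in the lowest class, free substitution, and equal holding costs.

Assume that $D$ has a finite mean and a density $\rho$ that is continuous and positive on $J=\{\sum_kv_k:v\in\Omega\}$.² The products are perfect substitutes in use. The suppliers need not be.

**Theorem 4.** *Let $f$ be given by (4).*

(i) *For $n=3$, preservation on independent capacities and preservation on shared-resource capacities are each equivalent to log-convexity of $\rho$ on $J$.*

(ii) *For every such $\rho$, preservation fails on affiliated capacities if $n\ge4$, and on positively dependent capacities if $n\ge3$.*

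(iii) *Let $n=3$, let $\rho$ be strictly log-concave on $J$, and let the capacities be independent with finite support. Suppose that an optimal order $u$ has $u_k>a_k$ and $P(\Xi_k=u_k)=0$ for all $k$. Suppose also that $P(\Xi_3>u_3)=1$ and $0<P(\Xi_k>u_k)<1$ for $k=1,2$. Then $\partial u_2/\partial c_1<0$.*

Part (i) covers exponential demand, and gamma or Weibull demand with shape at most one. Part (iii) shows that the failure does not require extreme distributions. With normal demand and a reliable backup supplier in use, two independent unreliable suppliers are complements at every optimum of the stated kind.

The following instance can be checked directly. Let $P(D\le s)=(s/50)^2$ on $[0,50]$, and let $\kappa=0$, $\pi=5000$, and $a=r=0$. Let $\Xi_1,\Xi_2$ be independent and equal to $0$ or $50$ with equal probability, and let $\Xi_3=50$. The objective is convex on $[0,50]^3$, and $\phi'(s)=2s^2-5000$ on $[0,50]$. At each order below, the gradient vanishes and the Hessian is positive definite.

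| Prices $c$ | Optimal order $u$ |
|---|---|
| $(2007,\ 2262,\ 3231)$ | $(24,\ 19,\ 4)$ |
| $(3231,\ 2262,\ 3231)$ | $(0,\ 17,\ 20)$ |

When supplier 1 prices itself out of the market, supplier 2 loses business too.

## Appendix. Proofs

### A.1. Proof of Lemma 1

We use the expected deliveries $m_k=E[u_k\wedge\Xi_k]$ as variables, an idea taken from Feng and Shanthikumar (2018) and Feng et al. (2019). The map $u_k\mapsto m_k$ is continuous and strictly increasing on $[a_k,\bar\xi_k]$. Hence

$$g(c)=\min_m\ \Phi(m)+c^\top m,\qquad\Phi(m)=r^\top u+Ef(u\wedge\Xi),$$

where $\Phi$ is continuous on a compact box.

It follows that $g$ is concave and Lipschitz, and that its superdifferential is the convex hull of the minimizers. So $g$ is differentiable at $c$ exactly when the optimal order is unique. This holds almost everywhere, and then $\partial g/\partial c_i=E[u_i(c)\wedge\Xi_i]$.

Supermodularity means that the Lipschitz function $g(\cdot+te_j)-g(\cdot)$ is increasing in $c_i$ for all $i\ne j$ and $t>0$. This is equivalent to its $i$th partial derivative being nonnegative wherever both terms are differentiable. ∎

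### A.2. Auxiliary Results

We use the four functions theorem (Ahlswede and Daykin 1978; Karlin and Rinott 1980, Theorem 2.1) in the following form. If $X$ is affiliated and nonnegative Borel functions satisfy $\alpha_1(\omega)\alpha_2(\omega')\le\alpha_3(\omega\vee\omega')\alpha_4(\omega\wedge\omega')$ for all $\omega,\omega'$, then

$$E\alpha_1(X)\,E\alpha_2(X)\le E\alpha_3(X)\,E\alpha_4(X).\tag{5}$$

Viewed as functions of the resource state, shared-resource capacities satisfy

$$\Xi(\omega\wedge\omega')=\Xi(\omega)\wedge\Xi(\omega'),\qquad\Xi(\omega\vee\omega')\ge\Xi(\omega)\vee\Xi(\omega').\tag{6}$$

Both of our classes have the following tail property.

**(T)** *For each $k$ and each bounded increasing Borel function $h$, the quantity $E[h(\Xi)\mid\Xi_k>t]$ is increasing in $t<\bar\xi_k$.*

Under positive dependence, $E[h(\Xi)\mid\Xi_k=s]$ is increasing in $s$, and averaging over $s>t$ gives (T). For shared-resource capacities, assume $h\ge0$ and let $s<t$. By (6), we may apply (5) with

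$$\alpha_1=h(\Xi)1_{\{\Xi_k>s\}},\quad\alpha_2=1_{\{\Xi_k>t\}},\quad\alpha_3=h(\Xi)1_{\{\Xi_k>t\}},\quad\alpha_4=1_{\{\Xi_k>s\}},$$

which gives (T).

For a feasible order $u$, put

$$A_k=\{\Xi_k>u_k\},\qquad p_k=P(A_k),\qquad M_{k\ell}=E[f_{k\ell}(u\wedge\Xi);\,A_k\cap A_\ell].$$

When $\Xi$ has finite support, call coordinate $k$ *regular* at $u$ if $a_k<u_k<\bar\xi_k$ and $P(\Xi_k=u_k)=0$. Only finitely many feasible values of $u_k$ are not regular. Write $F$ for the set of regular coordinates.

**Lemma A.1.** *Let $\Xi$ have finite support and satisfy (T). If $\nabla^2f\succeq\eta I$ on $[a,b]$ with $\eta\ge0$, then $\Phi(m)-\frac\eta2|m|^2$ is convex. If $\eta>0$, then $M_{FF}$ is positive definite.*

*Proof.* For regular $k$ and $\ell$,

$$\frac{\partial\Phi}{\partial m_k}=\frac{r_k}{p_k}+E[f_k(u\wedge\Xi)\mid A_k],\qquad\frac{\partial^2\Phi}{\partial m_k\partial m_\ell}=\frac{M_{k\ell}}{p_kp_\ell}.\tag{7}$$

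Let $d$ be supported on $F$. Set $Z_k=d_k1_{A_k}/p_k$ for $k\in F$, and $Z_k=0$ otherwise. The second derivative of $\Phi$ in direction $d$ is

$$E[Z^\top\nabla^2f(u\wedge\Xi)Z]\ge\eta\sum_{k\in F}d_k^2/p_k\ge\eta|d|^2.$$

This proves the last assertion.

Now take any segment in the domain of $\Phi$, with direction $d$. Except at finitely many points, all coordinates with $d_k\ne0$ are regular. It remains to check that the derivative along the segment jumps upward at the exceptional interior points.

When $u_k$ increases through an atom $t$, the event $A_k$ in (7) changes from $\{\Xi_k\ge t\}$ to $\{\Xi_k>t\}$. The term $r_k/p_k$ increases. The conditional expectation increases by (T), because $\xi\mapsto f_k(u\wedge\xi)$ is increasing. The jump along the segment is the sum of these nonnegative jumps, weighted by $|d_k|$. ∎

**Lemma A.2.** *Let $\Xi$ have finite support and satisfy (T).*

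(i) *Suppose that $f$ is strongly convex and that, at every feasible $u$, the off-diagonal entries of $M_{FF}^{-1}$ are nonpositive. Then $g$ is supermodular.*

(ii) *Suppose that $g$ is supermodular and that all coordinates are regular at $u$. Let $i\ne j$, and let $K$ be a set of other indices with $M_{KK}$ invertible. Then*

$$M_{ij}\ge M_{iK}M_{KK}^{-1}M_{Kj}.\tag{8}$$

*Proof.* (i) By Lemma A.1, the optimal $m$ is unique and Lipschitz in $c$. Since $u$ is a piecewise linear function of $m$, the optimal order $u(t)$ at prices $c+te_j$ is Lipschitz in $t$.

A Lipschitz function has derivative zero almost everywhere on each of its level sets. So, for almost every $t$, the derivative $u'(t)$ exists and $u_\ell'(t)=0$ for all $\ell\notin F$. Fix such a $t$. For $k\in F$, the first-order condition

$$r_k+E\big[f_k(u\wedge\Xi)+c_k+t1_{\{k=j\}};\,A_k\big]=0$$

holds in a neighborhood of $t$, with $A_k$ unchanged.

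Differentiating gives $M_{FF}u_F'=-p_je_j$ if $j\in F$, and $M_{FF}u_F'=0$ otherwise. In both cases $u_i'\ge0$ for all $i\ne j$. Hence $u_i(t)$ is increasing, and Lemma 1 applies.

(ii) For $\eta>0$, convexity of $\Phi$ and the minimax theorem give

$$g_\eta(c):=\min_m\Big\{\Phi(m)+\frac\eta2|m|^2+c^\top m\Big\}=\max_{c'}\Big\{g(c')-\frac{|c'-c|^2}{2\eta}\Big\}.$$

The last maximand is supermodular in $(c,c')$. Partial maximization preserves supermodularity (Topkis 1998, Theorem 2.7.6), so $g_\eta$ is supermodular.

Let $m$ correspond to $u$, and let $\Delta=\operatorname{diag}(p_k)$. At $c=-\nabla\Phi(m)-\eta m$, the minimizer is $m$. By (7) and the inverse function theorem,

$$\nabla^2g_\eta(c)=-\Delta N^{-1}\Delta,\qquad N=M+\eta\Delta^2.$$

Therefore $W=N^{-1}$ has nonpositive off-diagonal entries.

Deleting row and column $s$ of $N$ changes the entries of the inverse to $W_{k\ell}-W_{ks}W_{s\ell}/W_{ss}$, so it preserves this sign pattern. Delete all indices outside $K\cup\{i,j\}$. The $\{i,j\}$ block of the resulting inverse is the inverse of a positive definite $2\times2$ Schur complement. The off-diagonal entry of that complement, $N_{ij}-N_{iK}N_{KK}^{-1}N_{Kj}$, is therefore nonnegative. Let $\eta\downarrow0$. ∎

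The next lemma is a path-product criterion of the kind studied by Johnson and Smith (2007) and Zhu et al. (2011). We do not claim it as new, and prove it for completeness.

**Lemma A.3.** *If a symmetric positive definite matrix $H$ has nonnegative entries and satisfies (3), then $H^{-1}$ has nonpositive off-diagonal entries.*

*Proof.* By diagonal scaling, assume $H_{kk}=1$. Fix $j$, let $L$ be the set of other indices, and put $\beta=H_{Lj}$ and $B=H_{LL}-I$. Condition (3) gives $B\beta\le\beta$, so the vectors $B^s\beta$ are nonnegative and decreasing in $s$.

For $0<t<1$, the alternating series $\sum_{s\ge0}(-tB)^s\beta$ therefore converges to a nonnegative solution $z$ of $(I+tB)z=\beta$. The matrix $I+tB$ is positive definite for all $t\in[0,1]$. Letting $t\uparrow1$ gives $H_{LL}^{-1}\beta\ge0$. Finally, $(H^{-1})_{Lj}=-(H^{-1})_{jj}H_{LL}^{-1}\beta\le0$. ∎

**Reduction to finite support.** Divide each interval $[a_k,b_k]$ into $\nu$ equal parts and round $\Xi_k$ up to the next grid point. Rounding preserves independence. It preserves the shared-resource form because it commutes with minima. It preserves (T) because every upper tail event of a rounded component has the form $\{\Xi_k>t\}$.

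Also replace $f$ by $f+|v|^2/\nu$. This leaves the mixed derivatives unchanged and does not increase any $R_{ijk}$.

As $\nu\to\infty$, the objectives converge uniformly on $[a,b]$, so the value functions converge pointwise. Supermodularity passes to the limit. In the sufficiency proofs below, we may therefore assume that $f$ is strongly convex and that $\Xi$ has finite support and satisfies (T).

In the necessity proofs, $r=0$, and $w^+$ denotes a point of $\Omega$ that is strictly larger than $w$ in every coordinate.

### A.3. Proof of Theorem 1

*Sufficiency in (i).* On $A_i\cap A_k$, the delivery $u\wedge\Xi$ lies in $S_{ik}(u)$. On $A_j\cap A_k$, it lies in $S_{jk}(u)$. Writing $M_{ik}M_{jk}$ as a double sum shows that $R_{ijk}(u)=0$ implies $M_{ik}M_{jk}=0$. Thus $M_{FF}$ satisfies (3), and Lemmas A.3 and A.2(i) apply.

*Necessity in (i).* Suppose that $R_{ijk}$ is positive somewhere. Then there are $x,y\in\Omega$ with

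$$f_{ik}(x)f_{jk}(y)>0,\qquad x_i\ge y_i,\qquad x_j\le y_j,\qquad x_k=y_k.$$

By continuity, we may lower $y_i$ and $x_j$ slightly so that $x_i>y_i$ and $x_j<y_j$. Put $w=x\vee y$, and choose $a\in\Omega$ strictly below $x\wedge y$.

Let $X_1,X_2$ be independent Bernoulli variables with mean $\varepsilon$. Set $\Xi_\ell=w_\ell^+$, except in these cases:

- If $y_\ell<w_\ell$ and $X_1=0$, set $\Xi_\ell=y_\ell$.
- If $x_\ell<w_\ell$ and $X_2=0$, set $\Xi_\ell=x_\ell$.
- If $\ell=k$ and $X_1=X_2=0$, set $\Xi_k=a_k$.

The three cases concern disjoint sets of coordinates.

Each component takes at most two values and is an increasing function of independent variables. Increasing functions of independent variables are nonnegatively correlated (Harris 1960). Applied to $h(\Xi_{-\ell})$, with $h$ increasing, and to $1_{\{\Xi_\ell=w_\ell^+\}}$, this shows that $\Xi$ is positively dependent.

At $u=w$ all coordinates are regular. The deliveries in the states $(1,1)$, $(1,0)$, and $(0,1)$ are $w$, $x$, and $y$. Moreover, $A_i=\{X_1=1\}$, $A_j=\{X_2=1\}$, and $A_k=A_i\cup A_j$. Hence

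$$M_{ij}=\varepsilon^2f_{ij}(w),\qquad 0<M_{kk}=O(\varepsilon),\qquad M_{ik}M_{jk}\ge\varepsilon^2(1-\varepsilon)^2f_{ik}(x)f_{jk}(y).$$

For small $\varepsilon$, inequality (8) fails with $K=\{k\}$. So $g$ is not supermodular.

To obtain product support, take further independent uniform variables $U_\ell$ on $[0,1]$. Force each nonconstant $\Xi_\ell$ to its low value if $U_\ell<\delta$, and to its high value if $U_\ell>1-\delta$. The argument for positive dependence still applies, and the violation of (8) persists for small $\delta>0$.

*Part (ii).* Taking $x=y=w$ shows that the condition implies $f_{ik}f_{jk}\equiv0$. Since $f$ is analytic and $\Omega$ is connected, one factor vanishes identically. So the pairs $\{i,k\}$ with $f_{ik}\not\equiv0$ form a matching. Because $\Omega$ is a box, $f$ splits over the matched pairs and the remaining singletons.

Conversely, if $f$ splits in this way, then for distinct $i,j,k$ one of $f_{ik}$ and $f_{jk}$ vanishes identically. ∎

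### A.4. Proof of Theorem 2

*Sufficiency.* By (2), each $R_{ijk}$ is finite. Fix $u$ and distinct $i,j,k\in F$, and write $V(\omega)=u\wedge\Xi(\omega)$. Define

$$\alpha_1=f_{ik}(V)1_{A_i\cap A_k},\quad\alpha_2=f_{jk}(V)1_{A_j\cap A_k},\quad\alpha_3=R_{ijk}(V)1_{A_i\cap A_j},\quad\alpha_4=f_{kk}(V)1_{A_k}.$$

These are Borel functions because $V$ takes finitely many values.

Let $\omega\in A_i\cap A_k$ and $\omega'\in A_j\cap A_k$, and put $w=V(\omega\vee\omega')$. By (6), we have $\omega\vee\omega'\in A_i\cap A_j\cap A_k$ and $\omega\wedge\omega'\in A_k$. Also by (6),

$$V(\omega)\in S_{ik}(w),\qquad V(\omega')\in S_{jk}(w),\qquad V(\omega\wedge\omega')=V(\omega)\wedge V(\omega').$$

The definition of $R_{ijk}(w)$ now gives $\alpha_1(\omega)\alpha_2(\omega')\le\alpha_3(\omega\vee\omega')\alpha_4(\omega\wedge\omega')$. For all other pairs of states, the left side is zero. By (5),

$$\frac{M_{ik}M_{jk}}{M_{kk}}\le E[R_{ijk}(V);\,A_i\cap A_j].$$

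Summing over $k\in F\setminus\{i,j\}$ and using (2) shows that $M_{FF}$ satisfies (3). Lemmas A.3 and A.2(i) apply.

*Necessity.* Suppose that (2) fails at $w,i,j$, and let $K$ be the set of the other $n-2$ indices. There are $x^k\in S_{ik}(w)$ and $y^k\in S_{jk}(w)$ such that

$$f_{ij}(w)<\sum_{k\in K}\frac{f_{ik}(x^k)f_{jk}(y^k)}{f_{kk}(x^k\wedge y^k)}.\tag{9}$$

By continuity, assume that $x^k_\ell<w_\ell$ for $\ell\notin\{i,k\}$ and that $y^k_\ell<w_\ell$ for $\ell\notin\{j,k\}$. Choose $a\in\Omega$ strictly below all these vectors.

Create one resource for each of the $2(n-2)$ vectors $z\in\{x^k,y^k:k\in K\}$. The resources work independently, each with probability $\varepsilon$. A working resource allows supplier $\ell$ the capacity $w_\ell^+$. A failed resource $z$ allows $z_\ell$ if $z_\ell<w_\ell$, and $w_\ell^+$ otherwise. Let $\Xi_\ell$ be the smallest allowance.

At $u=w$ all coordinates are regular. The delivery is the componentwise minimum of $w$ and the vectors of the failed resources. Failure of $x^k$ spares exactly the suppliers $i$ and $k$, and failure of $y^k$ spares exactly $j$ and $k$. For distinct $k,\ell\in K$, it follows that:

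- $A_i\cap A_j$ and $A_k\cap A_\ell$ each occur exactly when no resource fails.
- $A_i\cap A_k$ occurs exactly when no resource other than $x^k$ fails.
- $A_j\cap A_k$ occurs exactly when no resource other than $y^k$ fails.
- $A_k$ occurs exactly when no resource other than $x^k$ and $y^k$ fails.

Put $\theta=(1-\varepsilon)/\varepsilon$ and $\widehat M=\varepsilon^{-2(n-2)}M$. Then

$$\widehat M_{ij}=f_{ij}(w),\qquad\widehat M_{k\ell}=f_{k\ell}(w),$$

$$\widehat M_{ik}=f_{ik}(w)+\theta f_{ik}(x^k),\qquad\widehat M_{jk}=f_{jk}(w)+\theta f_{jk}(y^k),$$

$$\widehat M_{kk}=f_{kk}(w)+\theta\big(f_{kk}(x^k)+f_{kk}(y^k)\big)+\theta^2f_{kk}(x^k\wedge y^k).$$

As $\varepsilon\downarrow0$, the matrix $\theta^{-2}\widehat M_{KK}$ tends to the diagonal matrix with positive entries $f_{kk}(x^k\wedge y^k)$. Thus $\widehat M_{iK}\widehat M_{KK}^{-1}\widehat M_{Kj}$ tends to the right side of (9). For small $\varepsilon$, inequality (8) fails, so $g$ is not supermodular.

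If $n=3$, one resource affects only $i$ and the other affects only $j$. The capacities in the counterexample are then independent, which proves the last assertion. ∎

### A.5. Proofs of Theorem 3 and Corollary 1

*Theorem 3.* Fix $w\in\Omega$ and $i\ne j$, and let $K$ be the set of other indices. Choose $a\in\Omega$ strictly below $w$.

Let $Y_i=1$, and let $Y_j$ be Bernoulli with mean $\varepsilon^2$. If $Y_j=1$, set $Y_k=1$ for all $k\in K$. If $Y_j=0$, let these $Y_k$ be independent Bernoulli variables with mean $\varepsilon$. Put $\Xi_\ell=w_\ell^+$ if $Y_\ell=1$, and $\Xi_\ell=a_\ell$ otherwise.

The mass function is $P(y_j)\prod_{k\in K}P(y_k\mid y_j)$. Each factor satisfies the affiliation inequality because $P(Y_k=0\mid Y_j=1)=0$. So $\Xi$ is affiliated.

Let $x^k$ agree with $w$ in coordinates $i,k$ and with $a$ elsewhere. At $u=w$, for distinct $k,\ell\in K$,

$$M_{ij}=\varepsilon^2f_{ij}(w),\qquad M_{jk}=\varepsilon^2f_{jk}(w),\qquad M_{k\ell}=O(\varepsilon^2),$$

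$$M_{ik}=\varepsilon f_{ik}(x^k)+O(\varepsilon^2),\qquad M_{kk}=\varepsilon f_{kk}(x^k)+O(\varepsilon^2).$$

Dividing (8) by $\varepsilon^2$ and letting $\varepsilon\downarrow0$ gives

$$f_{ij}(w)\ge\sum_{k\in K}\frac{f_{ik}(x^k)f_{jk}(w)}{f_{kk}(x^k)}.$$

Letting $a\uparrow w$ yields (3). For quadratic $f$, conditions (2) and (3) coincide, so Theorem 2 completes the proof. ∎

*Corollary 1.* Condition (3) reads $\gamma\ge(n-2)\gamma^2$, and $R_{ijk}=\gamma^2$. The last two rows of the table follow from Theorems 3 and 1.

For independent capacities, apply the reduction in Section A.2. Then

$$M_{FF}=\Delta(G+\gamma\mathbf 1\mathbf 1^\top)\Delta,$$

where $\Delta=\operatorname{diag}(p_k)_{k\in F}$ and $G$ is diagonal with $G_{kk}=(1+2/\nu)/p_k-\gamma>0$. By the Sherman–Morrison formula, the inverse has nonpositive off-diagonal entries. Lemma A.2(i) applies. ∎

### A.6. Proof of Theorem 4

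All second derivatives of $f$ equal $(\kappa+\pi)\rho(\sum_kv_k)$. By scaling, assume $\kappa+\pi=1$.

(i) For $n=3$, condition (2) says that

$$\rho(s)\,\rho(s-\sigma-\tau)\ge\rho(s-\sigma)\,\rho(s-\tau)$$

whenever $\sigma,\tau\ge0$, $s=\sum_kw_k$, and both $w$ and $w-\sigma e_i-\tau e_j$ lie in $\Omega$. Log-convexity implies this inequality. Conversely, taking $\sigma=\tau$ small shows that the continuous function $\log\rho$ is midpoint convex near each point of $J$, and hence convex. Apply Theorem 2.

(ii) Condition (3) reads $\rho\ge(n-2)\rho$, which fails for $n\ge4$. For $n\ge3$, we have $R_{ijk}(w)\ge\rho(\sum_\ell w_\ell)>0$. Apply Theorems 3 and 1.

(iii) All coordinates are regular at $u$. The matrix $M$ is positive definite because $\rho>0$ and the random variables $1_{A_1}$, $1_{A_2}$, and $1$ are linearly independent. By Lemma A.1 and the implicit function theorem, the optimal order is unique and differentiable for prices near $c$, with

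$$\frac{\partial u_2}{\partial c_1}=-p_1(M^{-1})_{21}=p_1\,\frac{M_{12}M_{33}-M_{13}M_{23}}{\det M}.$$

Let $s=\sum_ku_k$ and $Z_k=(u_k-\Xi_k)^+$. Independence gives

$$M_{12}M_{33}-M_{13}M_{23}=p_1p_2\,E\big[\rho(s)\rho(s-Z_1-Z_2)-\rho(s-Z_1)\rho(s-Z_2)\big].$$

By strict log-concavity, the integrand is nonpositive, and it is negative when $Z_1,Z_2>0$. That event has positive probability. ∎

## Endnotes

¹ A negative price represents a revenue or salvage term. Equivalently, the linear part of $f$ is left free. The conditions in Theorems 1–3 involve only second derivatives.

² If $\Omega=(0,\infty)^n$ and $f$ is continuous on its closure, the positive results also cover $a=0$ and capacities that may vanish. Add $\delta$ to every component of $a$ and $\Xi$, and let $\delta\downarrow0$.

## References

Ahlswede R, Daykin DE (1978) An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete* 43:183–185.

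Chen W, Feng Q, Seshadri S (2013) Sourcing from suppliers with random yield for price-dependent demand. *Ann. Oper. Res.* 208(1):557–579.

Chen X, Gao X (2019) Stochastic optimization with decisions truncated by positively dependent random variables. *Oper. Res.* 67(5):1321–1327.

Chen X, Gao X, Pang Z (2018) Preservation of structural properties in optimization with decisions truncated by random variables and its applications. *Oper. Res.* 66(2):340–357.

Chen X, Li M (2021) M♮-convexity and its applications in operations. *Oper. Res.* 69.

Chen X, Li M (2024) S-convexity and gross substitutability. *Oper. Res.* 72.

Dada M, Petruzzi NC, Schwarz LB (2007) A newsvendor's procurement problem when suppliers are unreliable. *Manufacturing Service Oper. Management* 9(1):9–32.

Feng Q, Jia J, Shanthikumar JG (2019) Dynamic multisourcing with dependent supplies. *Management Sci.* 65(6):2770–2786.

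Feng Q, Shanthikumar JG (2018) Supply and demand functions in inventory models. *Oper. Res.* 66(1):77–91.

Harris TE (1960) A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56:13–20.

Johnson CR, Smith RL (2007) Positive, path product, and inverse M-matrices. *Linear Algebra Appl.* 421:328–337.

Karlin S, Rinott Y (1980) Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *J. Multivariate Anal.* 10(4):467–498.

Marshall AW, Olkin I (1967) A multivariate exponential distribution. *J. Amer. Statist. Assoc.* 62:30–44.

Milgrom P, Strulovici B (2009) Substitute goods, auctions, and equilibrium. *J. Econom. Theory* 144(1):212–247.

Murota K (2003) *Discrete Convex Analysis* (SIAM, Philadelphia).

Topkis DM (1998) *Supermodularity and Complementarity* (Princeton University Press, Princeton, NJ).

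Zhu Y, Zhang CY, Liu J (2011) Path product and inverse M-matrices. *Electron. J. Linear Algebra* 22:644–652.
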